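\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\bar{\mathbf{X}}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\begin{frontmatter}

\title{Periodicity, Chaos and Universality in Overloaded Exhaustive Polling Networks with Impatient Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an overloaded cyclic polling network with customer rerouting in which slow abandonment keeps the queues finite. Service is exhaustive, switches are instantaneous, and all interarrival, service and patience times are exponential. Without abandonment, rerouting is known to leave the shape of the fluid limit unchanged. With abandonment, we prove a dichotomy for routing graphs. If a customer can be routed only to the same queue or to the next one, then for all rates every nonzero fluid path converges to one periodic orbit, which carries the limit of the stationary distributions. For every other routing graph there is an open set of parameters, with load arbitrarily close to one, for which the fluid model has positive topological entropy and periodic orbits of every period. Three queues suffice. With enough queues the model is universal: up to strongly contracting extra coordinates, its cycle map can approximate any smooth map of a cube into its interior, with any number of derivatives, on a set that absorbs all nonzero orbits. As a consequence, there is an open set of networks whose scaled stationary queue lengths at the start of a cycle converge to the Sinai--Ruelle--Bowen measure of a strange attractor.
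\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

A polling system is a collection of queues that share one server, who attends to them in turn. Such systems describe communication protocols, production lines and road intersections, among other things (see \cite{BMW} for a survey). If a served customer may join another queue instead of leaving, one speaks of a polling network \cite{SLF}.

This paper concerns a cyclic network of queues $Q_1,\ldots,Q_N$ which receives more work than the server can do. Customers are impatient, so the queues become long but do not grow without bound. The question is what the network does in the long run, and how the answer depends on the routing of customers.

Most of polling theory deals with stable or critically loaded systems, often through the connection with multi-type branching processes \cite{Resing} or through averaging principles \cite{CPR}. The results on a single overloaded server point to very regular behavior. MacPhee et al.\ \cite{MMPV} proved that, for almost all parameters, a greedy server eventually visits three overloaded queues in a periodic order. Remerova et al.\ \cite{RFZ} showed that the fluid limit of an overloaded cyclic system is one oscillating curve, determined up to a random phase. Liu et al.\ \cite{LWCL} (see also \cite{WLCL}) added customer rerouting and found a limit of the same shape. They named the control of its growth as a direction for further work.

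The simplest mechanism that stops the growth is abandonment, by impatience or by a time-out. It destroys the branching property, because the fate of a waiting customer depends on the length of the visits to other queues. Boon \cite{Boon} analyzed a polling model in which reneging takes place at polling instants. We know of no earlier result on the long-run fluid behavior of overloaded polling networks with abandonment.

Complicated fluid dynamics are known in other models. Perry and Whitt \cite{PW} proved that an overload control for two service pools with abandonment can produce periodic oscillations. Erramilli and Forys \cite{EF} found chaos in a deterministic flow model of a switching system. Chase et al.\ \cite{CSR} showed that switching the input among three buffers can be chaotic, whereas switching the server is generically periodic. Gamarnik and Katz \cite{GK} embedded counter machines in networks with several servers and priority rules. Our model has one server, a fixed cyclic order, and no thresholds or priorities.

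We prove three results, for exhaustive service, zero switch-over times and exponential distributions.
\begin{enumerate}
\item We determine the routing graphs for which periodicity is guaranteed (Theorem \ref{thm-dichotomy}). They are exactly those in which customers are routed only to the same queue or to the next one. Any other edge allows a chaotic invariant set, for an open set of parameters. Periodicity is also guaranteed, on every graph, if all queues have the same abandonment rate.
\item If the number of queues is not restricted, then the cycle map can approximate any smooth map of a cube into its interior (Theorem \ref{thm-universal}). So no common shape of the kind found in \cite{LWCL} exists.
\item For some open set of networks, the steady state of the stochastic system itself has a chaotic limit (Theorem \ref{thm-srb}).
\end{enumerate}

The mechanism is as follows. A long visit lets many customers arrive, and so it lengthens later visits. But a batch routed from $Q_1$ to $Q_3$ has to wait through the visit to $Q_2$, and the longer this visit is, the less of the batch survives. If the wait is $s$, the batch is cleared in time $\log(1+e^{b-s})$, in suitable units, where $b$ depends on its initial size. This is the softplus function used in neural networks, and it allows us to build arbitrary maps out of queues.

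Section \ref{model} defines the model, and Section \ref{background} quotes two known results. Section \ref{cycle} introduces the fluid cycle map and relates it to the stochastic network. The main results are stated in Section \ref{results}. The lemmas are proved in Section \ref{proof-lemmas} and the theorems in Section \ref{proof-theorems}. Section \ref{conclude} lists open questions.

\section{Model description}\label{model}

There are $N\geq2$ queues, and queue indices are read modulo $N$. Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$. Service times at $Q_i$ are exponential with rate $\mu_i>0$. A customer served at $Q_i$ joins $Q_j$ with probability $p_{i,j}$ and leaves with the remaining probability. The matrix $(p_{i,j})$ is substochastic and has spectral radius less than one. We consider a sequence of systems. In the $n$th system every customer at $Q_i$, waiting or in service, abandons at rate $\alpha_i/n$, where $\alpha_i>0$. All these mechanisms are independent.

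The server works at $Q_i$ until it is empty and then moves to $Q_{i+1}$ instantaneously. A \emph{cycle} starts whenever he passes from $Q_N$ to $Q_1$. If the system is empty at that moment, the cycle begins with a wait for the next arrival.

Let $(\gamma_j)$ solve the traffic equations $\gamma_j=\lambda_j+\sum_i\gamma_ip_{i,j}$, and put $\rho_i=\gamma_i/\mu_i$ and $\rho=\sum_i\rho_i$. We use the overload condition of \cite{LWCL}.

\begin{assumption}\label{overload}
$\max_i\rho_i<1<\rho$.
\end{assumption}

A \emph{network} is a choice of the parameters $\lambda_i,\mu_i,\alpha_i,p_{i,j}$ as above that satisfies Assumption \ref{overload}. A \emph{routing graph} is a set $G$ of ordered pairs $(i,j)$. A network is \emph{on $G$} if $p_{i,j}=0$ for all $(i,j)\notin G$. Open sets of networks on $G$ are open in the Euclidean space with coordinates $\lambda_i,\mu_i,\alpha_i$ and $p_{i,j}$, $(i,j)\in G$. When no graph is mentioned, $G$ consists of all pairs. An edge $(i,j)$ is called \emph{skipping} if $j\notin\{i,i+1\}$.

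We use the following notation.
\begin{enumerate}
\item $d_j=\mu_j(1-p_{j,j})-\lambda_j$. This is positive, since $\lambda_j\leq\gamma_j(1-p_{j,j})$ and $\gamma_j<\mu_j$. For $i\neq j$, put $a_{i,j}=(\lambda_j+\mu_ip_{i,j})/d_j$.
\item $(\bar c_i)$ is the solution of $\bar c_i=1/\mu_i+\sum_jp_{i,j}\bar c_j$, and $W(\bx)=\sum_i\bar c_ix_i$ is the workload. Then $\rho=\sum_i\lambda_i\bar c_i$.
\item $|\cdot|$ is the $\ell^1$ norm of a vector, and $\X=[0,\infty)^{N-1}\setminus\{\mathbf 0\}$. A vector of queue lengths in $\X$ is identified with the vector in $\R^N$ whose last coordinate is zero.
\item $\mathbf X^{(n)}(t)$ is the queue length vector of the $n$th system, and $\bX^{(n)}(t)=\mathbf X^{(n)}(nt)/n$. The value of $\bX^{(n)}$ at the start of cycle $k$ is $\bY_k^{(n)}\in\X\cup\{\mathbf 0\}$. We often omit the superscript.
\item $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Weak convergence is written $\Rightarrow$.
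\end{enumerate}

The total population is dominated by an $M/M/\infty$ queue with arrival rate $\sum_i\lambda_i$ and service rate $\min_i\alpha_i/n$. Hence the time and the number of transitions between two returns to the empty state have finite means. Every cycle contains a transition. Therefore $\bX^{(n)}$ has a unique steady-state law $\pi_n$, and the Markov chain $(\bY^{(n)}_k)$ has a unique stationary law $\nu_n$.

\section{Smooth approximation and hyperbolic attractors}\label{background}

Let $\sigma(s)=\log(1+e^s)$. It is smooth and is not a polynomial, so the following holds.

\begin{pro}[{\cite[Theorem 4.1]{Pinkus}}]\label{pro-approx}
Let $q,r\geq1$. Every smooth function on $\R^q$ is a limit in $C^r([0,1]^q)$ of finite linear combinations of the functions $z\mapsto\sigma(b+w\cdot z)$, where $b\in\R$ and $w\in\R^q$.
\end{pro}

For the terminology of hyperbolic dynamics we refer to \cite{KH}. We write $h_\nu(f)$ for the entropy of a map $f$ with respect to an invariant probability $\nu$.

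\begin{pro}[{\cite[Chapter 4]{Bowen}, \cite{Ruelle}}]\label{pro-srb}
Let $f$ be a smooth embedding of a compact domain $D$ into its interior. Suppose that the attractor $\Lambda=\bigcap_{k\geq0}f^k(D)$ is hyperbolic and topologically mixing, with one-dimensional unstable spaces $E^u$. Put $J_m(\by)=\|Df^m(\by)|_{E^u(\by)}\|$. Then exactly one invariant probability $\nu$ on $\Lambda$ satisfies
\begin{equation}\label{eq-pesin}
h_\nu(f)\geq\int\log J_1\,d\nu .
\end{equation}
It is mixing, has no atoms, and has support $\Lambda$.
\end{pro}

This measure is the Sinai--Ruelle--Bowen (SRB) measure of $\Lambda$.

\section{The cycle map of the polling network}\label{cycle}

In the fluid model, the contents of the queues during a visit to $Q_i$ obey
\begin{equation}\label{eq-ode}
x_i'=-d_i-\alpha_ix_i,\qquad x_j'=\lambda_j+\mu_ip_{i,j}-\alpha_jx_j\quad(j\neq i).
\end{equation}
The visit ends when $x_i=0$. Let $\bx(t;\by)$ be the fluid path that starts a cycle at $\by\in\X$. Let $\tau(\by)$ be the length of this cycle. The \emph{cycle map} is $\Phi(\by)=\bx(\tau(\by);\by)$. Whichever queue is in service, the definition of $\bar c_i$ gives
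\begin{equation}\label{eq-work}
\frac{d}{dt}W(\bx)=\rho-1-\sum_j\alpha_j\bar c_jx_j .
\end{equation}

It is convenient to describe the same dynamics by visit lengths. Number the visits so that visit $k$ is to $Q_k$. Let $T_k$ be its length, and put $S_{k,m}=T_{k-1}+\cdots+T_{k-m}$ and $S_{k,0}=0$. The queue $Q_k$ was empty at the end of visit $k-N$. Solving \eqref{eq-ode} therefore yields
\begin{equation}\label{eq-rec}
\int_0^{T_k}e^{\alpha_ku}\,du=\sum_{m=1}^{N-1}a_{k-m,k}\int_{S_{k,m-1}}^{S_{k,m}}e^{-\alpha_ku}\,du .
\end{equation}
Applying \eqref{eq-rec} $N$ times defines a map
\[
\Psi:(T_2,\ldots,T_N)\mapsto(T_{N+2},\ldots,T_{2N}).
\]
The contents at the end of visit $N$ are $\Gamma(T_2,\ldots,T_N)$, where
\begin{equation}\label{eq-gamma}
\Gamma_j(T_2,\ldots,T_N)=d_j\sum_{i=j+1}^Na_{i,j}\int_{T_{i+1}+\cdots+T_N}^{T_i+\cdots+T_N}e^{-\alpha_ju}\,du,\qquad 1\leq j<N.
\end{equation}

\begin{lem}\label{lem-maps}
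The maps $\Phi$ and $\Psi$ are smooth and send $\X$ into $(0,\infty)^{N-1}$. Every forward orbit of $\Phi$ stays in a compact subset of $\X$. The maps $\Psi$ and $\Gamma$ are injective and have invertible derivatives. Moreover $\Phi\circ\Gamma=\Gamma\circ\Psi$ and $\Phi(\X)\subset\Gamma(\X)\subset\X$.
\end{lem}

Our examples are perturbations of \emph{degenerate networks}. These are defined like networks, except that some $\lambda_j$ and $\alpha_j$ may vanish. Formula \eqref{eq-rec} still defines $\Psi$, and $\Psi$ is jointly smooth in its argument and in the parameters, including the degenerate values.

\begin{lem}\label{lem-realize}
Let $\alpha_j\geq0$, $\ell_j\geq0$ and $g_{i,j}\geq0$ be given, and suppose that the graph $G_0=\{(i,j):g_{i,j}>0\}$ is acyclic. Suppose that the solution of
\begin{equation}\label{eq-loads}
(1+\ell_j)\rho_j=\ell_j+\sum_i\rho_ig_{i,j}
\end{equation}
satisfies Assumption \ref{overload}. Then there is a degenerate network with these $\alpha_j$ and $\rho_j$ and with $a_{i,j}=\ell_j+g_{i,j}$. For every $G\supset G_0$, each of its neighborhoods contains a nonempty open set of networks on $G$.
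\end{lem}

The next two lemmas connect the fluid model with the stochastic network. Under $\P_\by$ the $n$th system starts a cycle at a point $\bY_0=\by$ of the lattice $n^{-1}\Z^{N-1}$. The scaled length of that cycle is $\hat\tau$.

\begin{lem}\label{lem-cycle}
Let $K\subset\X$ be compact.
\begin{enumerate}[(i)]
\item For each $\varepsilon>0$ there is $c>0$ such that $\P_\by(|\bY_1-\Phi(\by)|>\varepsilon)\leq e^{-cn}$ for all large $n$ and all $\by\in K$.
\item $\E_\by\min\{1,|\bY_1-\Phi(\by)|\}\leq Cn^{-1/2}$ for $\by\in K$.
\item If $\by_n\to\by\in\X$ and $h$ is bounded and continuous, then under $\P_{\by_n}$
\[
\int_0^{\hat\tau}h(\bX(t))\,dt\to\int_0^{\tau(\by)}h(\bx(t;\by))\,dt\quad\text{in probability}.
\]
\item If $\by_n\to\by\in(0,\infty)^{N-1}$, then under $\P_{\by_n}$ the vector $\sqrt n(\bY_1-\Phi(\by_n))$ converges weakly to a centered Gaussian vector. Its covariance is positive definite and continuous in $\by$.
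\item $\E_\by\hat\tau^2\leq C(1+|\by|^2)$ for all $\by$.
\end{enumerate}
\end{lem}

For a $\Phi$-invariant probability $\nu$ with compact support in $\X$, define the corresponding law in continuous time by
\[
\int h\,d\hat\nu=\frac{\int\int_0^{\tau(\by)}h(\bx(t;\by))\,dt\,\nu(d\by)}{\int\tau(\by)\,\nu(d\by)} .
\]

\begin{lem}\label{lem-stationary}
The sequence $(\nu_n)$ is tight. If $\nu_n\Rightarrow\nu$ along a subsequence, then $\nu$ is $\Phi$-invariant with compact support in $\X$, and $\pi_n\Rightarrow\hat\nu$ along that subsequence.
\end{lem}

\section{Fluid limit and steady state}\label{results}

The golden mean shift is the shift on the sequences in $\{1,2\}^{\Z}$ that have no two consecutive $2$'s. Its topological entropy is $\log\frac{1+\sqrt5}{2}$.

\begin{thm}\label{thm-dichotomy}
Let $G$ be a routing graph on $N\geq2$ queues.
\begin{enumerate}[(a)]
\item Suppose that $G$ has no skipping edge. Then for every network on $G$ there is a fixed point $\by^*\in\X$ of $\Phi$ such that $\Phi^k(\by)\to\by^*$ for all $\by\in\X$. Moreover $\nu_n\Rightarrow\delta_{\by^*}$, and $\pi_n$ converges weakly to the law of $\bx(U;\by^*)$, where $U$ is uniform on $[0,\tau(\by^*)]$. The same conclusions hold on any graph for networks with $\alpha_1=\cdots=\alpha_N$.
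\item Suppose that $G$ has a skipping edge, and let $\delta>0$. Then there is a nonempty open set of networks on $G$, all with $\rho<1+\delta$, for which $\Phi$ has periodic points of every least period and a compact invariant set in $\X$ that factors onto the golden mean shift. In particular, $\Phi$ has positive topological entropy on this set.
\end{enumerate}
\end{thm}

Part (a) covers all networks with two queues and all systems without rerouting. Part (b) applies already to three queues with the single edge $(1,3)$. We do not claim that the invariant set in (b) is attracting.

The case of a common rate $\alpha$ explains the relation to \cite{LWCL}. Let $\bX(\cdot)$ be the deterministic fluid curve found there for exhaustive service, and let $\theta$ be its growth factor per cycle. Then $\alpha^{-1}e^{-\alpha t}\bX(e^{\alpha t})$ solves \eqref{eq-ode} and has period $\alpha^{-1}\log\theta$. So the periodic orbit in (a) is that curve in logarithmic time. Chaos needs both a skipping edge and unequal patience.

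\begin{thm}\label{thm-universal}
Let $q,r\geq1$ and $\varepsilon>0$, and let $F:[0,1]^q\to(0,1)^q$ be smooth. There exist $N>q+1$, $L>0$, an affine bijection $\Theta$ from $B=[0,1]^q\times[0,1]^{N-1-q}$ onto a box in $\X$, and a nonempty open set of networks with $N$ queues, each of which has the following properties.
\begin{enumerate}[(i)]
\item The map $f=\Theta^{-1}\circ\Psi\circ\Theta$ sends $B$ into its interior and is within $\varepsilon$ of $(z,w)\mapsto(F(z),\mathbf 0)$ in $C^r(B)$.
\item Every orbit of $\Psi$ in $\X$ enters $\Theta(B)$.
\item The fluid cycle that starts at $\Gamma(\Theta(z,w))$ has length within $\varepsilon L$ of $(2+F_1(z)/3)L$.
\end{enumerate}
\end{thm}

By Lemma \ref{lem-maps}, $f$ is the cycle map $\Phi$ in the coordinates $\Gamma\circ\Theta$, and $\Gamma(\Theta(B))$ absorbs every orbit of $\Phi$. Property (iii) says that the prescribed dynamics changes the cycle length by a fraction that does not vanish with $\varepsilon$.

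\begin{cor}\label{cor-multi}
For any positive integers $m_1,\ldots,m_l$ there are $N$ and a nonempty open set of networks with $N$ queues for which $\Phi$ has $l$ distinct attracting periodic orbits, of least periods $m_1,\ldots,m_l$.
\end{cor}

A strange attractor contains infinitely many periodic orbits, so Lemma \ref{lem-stationary} alone cannot show that the stochastic network is chaotic in steady state. The last theorem identifies the limit.

\begin{thm}\label{thm-srb}
There are $N$ and a nonempty open set of networks with $N$ queues, for each of which $\Phi$ has a topologically mixing hyperbolic attractor with SRB measure $\nu$, and
\[
\nu_n\Rightarrow\nu,\qquad \pi_n\Rightarrow\hat\nu .
\]
The stationary chain $(\bY_k^{(n)})_{k\geq0}$ converges in distribution to $(\Phi^k(\bY))_{k\geq0}$, where $\bY$ has law $\nu$. This limit is mixing, has positive entropy, and is almost surely not periodic.
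\end{thm}

The selection of SRB measures by small noise, and its proof through entropy, are classical for perturbations with transition densities (see Kifer \cite{Kifer}). Our chain lives on a lattice, so we give a direct argument.

\section{Proof of Lemmas \ref{lem-maps}--\ref{lem-stationary}}\label{proof-lemmas}

\noindent{\bf Proof of Lemma \ref{lem-maps}.}
A visit to $Q_i$ with initial content $x_i$ lasts $\alpha_i^{-1}\log(1+\alpha_ix_i/d_i)$, which gives smoothness. All $a_{i,j}$ are positive, so a visit of positive length leaves all other queues nonempty. This gives the positivity statements. By \eqref{eq-work},
\[
\min\Big\{W(\by),\frac{\rho-1}{\max_j\alpha_j}\Big\}\leq W(\Phi^k(\by))\leq\max\Big\{W(\by),\frac{\rho-1}{\min_j\alpha_j}\Big\},
\]
so the orbit of $\by$ stays in a compact subset of $\X$.

In \eqref{eq-rec} the variable $T_{k-N+1}$ occurs only in the upper limit $S_{k,N-1}$. Hence $\partial T_k/\partial T_{k-N+1}>0$. Each step
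\[
(T_{k-N+1},\ldots,T_{k-1})\mapsto(T_{k-N+2},\ldots,T_k)
\]
is therefore injective with invertible derivative, and so is $\Psi$. Likewise $\Gamma_j$ depends only on $T_{j+1},\ldots,T_N$, and $\partial\Gamma_j/\partial T_{j+1}>0$. This gives the same properties for $\Gamma$. The relations between $\Phi$, $\Psi$ and $\Gamma$ hold because \eqref{eq-rec} and \eqref{eq-gamma} are the solution of \eqref{eq-ode}. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem-realize}.}
Since $G_0$ is acyclic, we can choose $d_j>0$ such that $\sum_jg_{i,j}d_j<d_i$ for every $i$. Put
\[
\lambda_j=\ell_jd_j,\qquad\mu_j=(1+\ell_j)d_j,\qquad p_{i,j}=g_{i,j}d_j/\mu_i .
\]
Then $a_{i,j}=\ell_j+g_{i,j}$, all row sums of $(p_{i,j})$ are less than one, and the traffic equations reduce to \eqref{eq-loads}. The bound on the row sums and Assumption \ref{overload} are strict inequalities. So they hold for all nearby parameter vectors with positive coordinates. \qed

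\medskip
\noindent{\bf Proof of Lemma \ref{lem-cycle}.}
(1) {\bf Parts (i)--(iii).} Consider one visit to $Q_i$, started at a lattice point in a fixed bounded subset of $[0,\infty)^N$. Let $\hat T$ be its scaled length. Let $T$ be the length of the fluid visit from the same point, and let $\bx(t)$ be the solution of \eqref{eq-ode}, continued beyond $T$. Fix $t_0$ with $t_0\geq T+1$ for all these starting points. For $t\leq\hat T\wedge t_0$,
\begin{equation}\label{eq-mart}
\bX(t)-\bx(t)=\mathbf M(t)-\int_0^t\operatorname{diag}(\alpha_j)\,(\bX(s)-\bx(s))\,ds .
\end{equation}
Here $\mathbf M$ is a martingale, stopped at $\hat T\wedge t_0$, whose jumps have size $O(1/n)$ and rate $O(n(1+|\bX|))$. The population is at most its initial value plus the Poisson number of external arrivals. By the inequalities of Doob and Bernstein, $\sup|\mathbf M|$ has second moment $O(1/n)$, and it exceeds a fixed positive level with exponentially small probability. By Gronwall's lemma the same holds for
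\[
\Delta=\sup_{t\leq\hat T\wedge t_0}|\bX(t)-\bx(t)| .
\]
On $[0,t_0]$ we have $x_i'\leq-d_ie^{-\alpha_it_0}$. Also $x_i(T)=0$, $\bar X_i\geq0$ and $\bar X_i(\hat T)=0$. It follows that $|\hat T\wedge t_0-T|\leq C\Delta$. If $C\Delta<1$, then $\hat T<t_0$, and the errors in the length, the path and the final state of the visit are all $O(\Delta)$. The fluid visit is a locally Lipschitz function of its initial state. Applying this to the $N$ visits in turn proves (i)--(iii).

(2) {\bf Part (iv).} Now let the starting points of the visit converge to a point with $x_i>0$. By step (1), the predictable covariation of $\sqrt n\mathbf M$ at time $t$ converges in probability to $\int_0^{t\wedge T}V(\bx(s))\,ds$, evaluated along the limiting fluid visit. The matrix $V$ is the sum, over all types of transition, of the rate times the outer product of the jump with itself. The external arrivals alone give $V\geq\operatorname{diag}(\lambda_j)$.

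The martingale central limit theorem \cite[Theorem 7.1.4]{EK} and \eqref{eq-mart} show that $\sqrt n(\bX(\hat T)-\bx(\hat T))$ converges to a nondegenerate centered Gaussian vector $\zeta$. Since $\bar X_i(\hat T)=0=x_i(T)$ and $x_i'(T)=-d_i$, a Taylor expansion gives, jointly,
\[
\sqrt n(\hat T-T)\Rightarrow\zeta_i/d_i,\qquad
\sqrt n(\bX(\hat T)-\bx(T))\Rightarrow\zeta+\bx'(T)\zeta_i/d_i .
\]
The last expression is a projection of $\zeta$ onto the hyperplane $\{x_i=0\}$, so it is nondegenerate in that hyperplane.

For $\by\in(0,\infty)^{N-1}$ all visits of the fluid cycle have positive length. By the strong Markov property and the delta method, $\sqrt n(\bY_1-\Phi(\by_n))$ converges to a sum of $N$ independent centered Gaussian vectors. The one that comes from the visit to $Q_N$ is nondegenerate in $\R^{N-1}$. All the covariances depend continuously on $\by$.

(3) {\bf Part (v).} In unscaled time, a visit to $Q_i$ that starts with $k$ customers is dominated by $k$ busy periods of a stable $M/M/1$ queue with rates $\lambda_i$ and $\mu_i(1-p_{i,i})$. So its length, and the number of external arrivals during it, have second moments $O(k^2)$. The population increases only by external arrivals, and a possible initial wait is exponential. Induction over the $N$ visits gives (v). \qed

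\medskip
\noindent{\bf Proof of Lemma \ref{lem-stationary}.}
The stationary population is dominated by a Poisson variable with mean $Cn$. Hence, for a large $R$ and all large $n$,
\[
\int_{|\bx|>R}(1+|\bx|)^3\,d\pi_n\leq e^{-cn}.
\]

To control the mass near the origin, let $\mathcal A$ be the generator of the unscaled process, including the server position. Put $V=e^{-sW(\mathbf X)}$ with $0<s\leq1$. As in \eqref{eq-work}, $\mathcal AW\geq\rho-1-C|\mathbf X|/n$. The jumps of $W$ are bounded, so
\[
\mathcal AV\leq V\big[-s(\rho-1-C|\mathbf X|/n)+Cs^2(1+|\mathbf X|/n)\big].
\]
Take $s$ and $\delta$ small. Then $\mathcal AV\leq-cV$ on $\{W\leq2\delta n\}$, and $\mathcal AV\leq Ce^{-2s\delta n}$ elsewhere. Both $V$ and $\mathcal AV$ are bounded, so $\mathcal AV$ has stationary mean zero. This gives $\pi_n(W\leq\delta)\leq Ce^{-s\delta n}$.

Let $K_0=\{\by\in\X:W(\by)\geq\delta,\ |\by|\leq R\}$ and $m_n=\E_{\nu_n}\hat\tau<\infty$. Regeneration at the empty state gives
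\begin{equation}\label{eq-palm}
\int h\,d\pi_n=\frac1{m_n}\E_{\nu_n}\int_0^{\hat\tau}h(\bX(t))\,dt .
\end{equation}
A cycle started at $\by$ stays at $\by$ for a mean scaled time of at least $c/(n(1+|\by|))$. So \eqref{eq-palm} implies $\nu_n(\{\by\})\leq Cnm_n(1+|\by|)\pi_n(\{\by\})$, and therefore
\begin{equation}\label{eq-tail}
\int_{K_0^c}(1+|\by|^2)\,d\nu_n\leq Cnm_ne^{-cn}.
\end{equation}
By Lemma \ref{lem-cycle}(v), $m_n\leq C+Cnm_ne^{-cn}$, so $(m_n)$ is bounded. The right side of \eqref{eq-tail} thus tends to zero. Hence $(\nu_n)$ is tight and its limit points are carried by $K_0$. They are invariant by Lemma \ref{lem-cycle}(i). Finally, $\E_{\nu_n}\hat\tau^2$ is bounded, so Lemma \ref{lem-cycle}(iii) allows us to pass to the limit in \eqref{eq-palm}. \qed

\section{Proof of Theorems \ref{thm-dichotomy}--\ref{thm-srb}}\label{proof-theorems}

\noindent{\bf Proof of Theorem \ref{thm-dichotomy}(a).}
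It suffices to find a fixed point that attracts all of $\X$. Its point mass is then the only invariant probability on $\X$, and Lemma \ref{lem-stationary} gives the other assertions.

(1) {\bf No skipping edge.} In this case \eqref{eq-rec} becomes
\[
e^{\alpha_kT_k}=1+\frac{\lambda_k}{d_k}\big(1-e^{-\alpha_kS_{k,N-1}}\big)+\frac{\mu_{k-1}p_{k-1,k}}{d_k}\big(1-e^{-\alpha_kT_{k-1}}\big).
\]
The functions $1-e^{-u}$ and $\log(1+u)$ are increasing, strictly concave, and zero at $0$. Hence $\Psi$ is bounded and nondecreasing, and
\[
\Psi(s\bT)>s\Psi(\bT)\quad\text{in every coordinate},\qquad\bT\in\X,\ 0<s<1 .
\]
We use the standard argument for monotone concave operators \cite{Kras}. Let the vector $\mathbf b$ be an upper bound for $\Psi$. Then $\Psi^k(\mathbf b)$ decreases to a fixed point $\bT^*$. By Lemma \ref{lem-maps} the points $\Gamma(\Psi^k(\mathbf b))=\Phi^k(\Gamma(\mathbf b))$ stay away from zero. So $\bT^*$ is nonzero, and hence positive.

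Given $\bT\in\X$, choose $s\in(0,1)$ with $s\bT^*\leq\Psi(\bT)\leq\mathbf b$. The sequence $\Psi^k(s\bT^*)$ increases to a positive fixed point $\bT'\leq\bT^*$. Let $s'$ be the largest number with $s'\bT^*\leq\bT'$. If $s'<1$, then $\bT'\geq\Psi(s'\bT^*)>s'\bT^*$ in every coordinate, which is impossible. Thus $\bT'=\bT^*$, and $\Psi^k(\bT)\to\bT^*$ by monotonicity. By Lemma \ref{lem-maps}, $\by^*=\Gamma(\bT^*)$ attracts all of $\X$ under $\Phi$.

(2) {\bf A common rate $\alpha$.} As a function of $s=e^{\alpha t}/\alpha$, the vector $e^{\alpha t}\bx(t)$ solves \eqref{eq-ode} with the abandonment terms removed. In that system every visit acts linearly on the contents. Hence $\Phi(\by)=e^{-\alpha\tau(\by)}\by M$ for a fixed matrix $M$ of order $N-1$. Its entries are positive, because $\Phi(\X)\subset(0,\infty)^{N-1}$. By the Perron--Frobenius theorem, the direction of $\Phi^k(\by)$ converges to a limit that does not depend on $\by$. The cycle lengths along an orbit are bounded away from zero by Lemma \ref{lem-maps}, so \eqref{eq-work} gives $W(\Phi^k(\by))\to(\rho-1)/\alpha$. Thus all orbits converge to one point of $\X$. \qed

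\medskip
\noindent{\bf Proof of Theorem \ref{thm-dichotomy}(b).}
A two-sided positive solution $(T_k)_{k\in\Z}$ of \eqref{eq-rec} is determined by any $N-1$ consecutive terms, by the proof of Lemma \ref{lem-maps}. So on any compact invariant set of such solutions, the shift by $N$ is conjugate to $\Phi$ on a compact subset of $\X$. This holds whichever queue is called $Q_1$. We may therefore relabel the queues cyclically and assume that the skipping edge is $(1,s)$, with $3\leq s\leq N$.

(1) {\bf The network.} Put $L=40$. For a small $\varepsilon>0$, apply Lemma \ref{lem-realize} with
\[
\ell_1=\varepsilon/2,\qquad\ell_2=1/\varepsilon,\qquad g_{1,s}=2e^L,\qquad\alpha_s=1,
\]
and with all other $\ell_j$, $g_{i,j}$ and $\alpha_j$ equal to zero. The nonzero loads are $\rho_1=\varepsilon/(2+\varepsilon)$, $\rho_2=1/(1+\varepsilon)$ and $\rho_s=2e^L\rho_1$. Thus
\[
\rho=1+(e^L-\tfrac12)\varepsilon+O(\varepsilon^2).
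\]
For small $\varepsilon$, Assumption \ref{overload} holds and $\rho<1+\delta$.

In cycle $k$, write the lengths of the visits to $Q_1$, $Q_2$ and $Q_s$ as $\varepsilon u_k$, $y_k$ and $\varepsilon z_k$. Write the vector of the other $N-3$ lengths as $\varepsilon^2\mathbf r_k$. We restrict these variables to the ranges
\begin{equation}\label{eq-ranges}
u_k\in[0,2L],\quad y_k\in[0,3L],\quad z_k\in[0,4Le^L+1],\quad\mathbf r_k\in[0,1]^{N-3}.
\end{equation}
The recursion \eqref{eq-rec} takes the form
\begin{equation}\label{eq-three}
\begin{aligned}
u_k&=\tfrac12y_{k-1}+\delta^u_k,&\qquad y_k&=u_k+z_{k-1}+\delta^y_k,\\
z_k&=2u_ke^{L-y_k}+\delta^z_k,&\mathbf r_k&=\delta^r_k .
\end{aligned}
\end{equation}
Each error term is a continuous function of the preceding $N-1$ visit lengths. For the degenerate network the errors are $O(\varepsilon)$, uniformly on \eqref{eq-ranges}. We choose first $\varepsilon$ and then a neighborhood of the degenerate network. In this way the errors are as small as we wish for a nonempty open set of networks on $G$.

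Put $v_k=y_k/L$. Given the equations for $u$ and $z$, the equations for $y$ are equivalent to
\begin{equation}\label{eq-ricker}
v_{k+1}=\tfrac12v_k+v_{k-1}e^{L(1-v_k)}+\Delta_k,
\end{equation}
where $L\Delta_k=\delta^u_{k+1}+\delta^y_{k+1}+\delta^z_k+2e^{L-y_k}\delta^u_k$. We may assume that on \eqref{eq-ranges} all errors in \eqref{eq-three} are at most $1$ in absolute value, and that $|\Delta_k|\leq0.01$.

(2) {\bf Periodic solutions.} We solve \eqref{eq-ricker} for its middle term, in the manner of the anti-integrable limit \cite{AA}. Let $I_1=[0.95,1.05]$ and $I_2=[1.8,2.2]$. Let $\omega$ be an $m$-periodic sequence of the golden mean shift. Consider the $m$-periodic sequences $(u_k,v_k,z_k,\mathbf r_k)$ that satisfy \eqref{eq-ranges} and $v_k\in I_{\omega_k}$. They form a compact convex set.

Define a continuous map on this set as follows. Replace $u_k$, $z_k$ and $\mathbf r_k$ by the corresponding right sides of \eqref{eq-three}. These are nonnegative, because they are scaled visit lengths computed from \eqref{eq-rec}. They also obey the upper bounds in \eqref{eq-ranges}. Replace $v_k$ by
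\[
\begin{cases}
1+\dfrac1L\log\dfrac{v_{k-1}}{v_{k+1}-v_k/2-\Delta_k},&\omega_k=1,\\[3mm]
2\big(v_{k+1}-v_{k-1}e^{L(1-v_k)}-\Delta_k\big),&\omega_k=2 .
\end{cases}
\]
In the first case the fraction under the logarithm lies in $[1/2,6]$, so the new value is in $I_1$. In the second case $v_{k+1}\in I_1$ and $e^{L(1-v_k)}\leq e^{-32}$, so the new value is in $I_2$. By Brouwer's theorem the map has a fixed point. It satisfies \eqref{eq-ricker} and the equations for $u$, $z$ and $\mathbf r$, so it solves \eqref{eq-rec}. All its visit lengths are positive, because $y_k>0$. For every $m$ we can choose $\omega$ of least period $m$, and then the solution has least period $m$.

(3) {\bf The factor map.} Consider all two-sided solutions that satisfy \eqref{eq-ranges} and $v_k\in I_{\omega_k}$, $k\in\Z$, for some sequence $\omega$ of the golden mean shift. They form a compact shift-invariant set, on which $\omega$ is a continuous function commuting with the shift. The image of this function is closed and contains all periodic sequences. So it is the whole golden mean shift. \qed

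\medskip
To prove Theorem \ref{thm-universal} we need one more lemma. A \emph{circuit} with inputs $z_1,\ldots,z_q$ is a finite list of functions of $z$, called \emph{units}, of the form
\[
h_k=\sigma(b_k-s_k).
\]
Here $b_k\in\R$, and $s_k$ is a linear combination with \emph{nonnegative} coefficients of $z_1,\ldots,z_q,h_1,\ldots,h_{k-1}$.

\begin{lem}\label{lem-circuit}
Let $F$ be as in Theorem \ref{thm-universal}, and choose $b$ with $\max_{i,z}F_i(z)<\sigma(b)<1$. Then $F$ can be approximated arbitrarily well in $C^r([0,1]^q)$ by maps $\tilde F$ with coordinates $\tilde F_i=\sigma(b-h_{k_i})$, where $h_{k_1},\ldots,h_{k_q}$ are units of one circuit.
\end{lem}

\noindent{\bf Proof.}
Let $\mathcal C$ be the closure in $C^r([0,1]^q)$ of the set of all inputs and all units of all circuits. We claim that
\[
\sigma\Big(c_0+\sum_{j=1}^lc_jf_j\Big)\in\mathcal C\qquad\text{for all }f_j\in\mathcal C\text{ and all real }c_j .
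\]
Composition with $\sigma$ is continuous in $C^r$, and circuits can be concatenated. So we may assume that the $f_j$ are inputs or units of one circuit. The identity $\sigma(s)-\sigma(-s)=s$ gives
\[
K-\sigma(K-f_j)=f_j-\sigma(f_j-K)\to f_j\quad\text{in }C^r\text{ as }K\to\infty .
\]
Whenever $c_j>0$, add the unit $\sigma(K-f_j)$ and replace $c_jf_j$ by $c_jK-c_j\sigma(K-f_j)$. All coefficients other than the constant are then nonpositive, which proves the claim.

Use the claim twice, together with Proposition \ref{pro-approx}. This shows that $\sigma\circ g\in\mathcal C$ for every smooth $g$. Since $\sigma$ is a diffeomorphism onto $(0,\infty)$, the class $\mathcal C$ contains every positive smooth function. In particular it contains $b-\sigma^{-1}(F_i)$ for each $i$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm-universal}.}
Take $\tilde F$ from Lemma \ref{lem-circuit} within $\varepsilon/2$ of $F$. Append $\tilde F_1,\ldots,\tilde F_q$ to its circuit as \emph{output units}. Let $h_1,\ldots,h_m$ be the resulting list, and let $L$ be large.

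(1) {\bf The network.} We use $N=3m+3$ queues and specify the data of Lemma \ref{lem-realize}. All $\ell_j$, $g_{i,j}$ and $\alpha_j$ that are not mentioned are zero. We say that $Q_i$ feeds $Q_j$ with gain $g_{i,j}$.
\begin{itemize}
\item $Q_1$ and $Q_2$ are \emph{clock queues}, with $\ell_1=\ell_2=e^L$ and $\alpha_1=\alpha_2=1$.
\item For $1\leq k\leq m$, the \emph{source queue} $Q_{3k}$ is fed by $Q_2$ with gain $1/L$.
\item The \emph{unit queue} $Q_{3k+2}$ has $\alpha_{3k+2}=1$ and is fed by $Q_{3k}$ with gain $e^{b_k}/(1-e^{-1})$. It represents $h_k$. The queue that represents $\tilde F_i$ also represents the input $z_i$.
\item The \emph{delay queue} $Q_{3k+1}$ is fed by the unit queues that represent the terms of $s_k$. The gains are the coefficients of these terms.
\item The last queue $Q_N$ is fed by the unit queue of $\tilde F_1$ with gain $L/3$.
\end{itemize}
This graph is acyclic. By \eqref{eq-loads}, $\rho_1=\rho_2=e^L/(1+e^L)$, and all source, unit and delay queues have load $O(1/L)$. Since $\sigma(b)<1$, we have $e^b<e-1$, so $\rho_N<e/3<1$. Assumption \ref{overload} therefore holds for large $L$.

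Let $\bT=(T_2,\ldots,T_N)$ be the visit lengths of one cycle, and mark those of the next cycle by primes. Let $z_i$ be the coordinate of $\bT$ at the unit queue of $\tilde F_i$. For the clock queues, \eqref{eq-rec} gives
\begin{equation}\label{eq-clock}
T_j'=L+\log\big(1+e^{-L}-e^{-S_j}\big),\qquad j=1,2,
\end{equation}
where $S_1=T_2+\cdots+T_N$ and $S_2=T_3+\cdots+T_N+T_1'$. Put $t=T_2'/L$. For the other queues it gives
\begin{equation}\label{eq-unit}
T'_{3k}=t,\quad T'_{3k+1}=s_k,\quad T'_{3k+2}=\sigma\Big(b_k-s_k+\log\frac{1-e^{-t}}{1-e^{-1}}\Big),\quad T_N'=\frac{Lz_1'}{3}.
\end{equation}
Here $s_k$ is evaluated at the most recent visit lengths of the unit queues. The output units come last, and they use neither the inputs nor each other. So the inputs in $s_k$ are the old values $z_i$, and the units in $s_k$ have their new values. For $t=1$ one cycle thus evaluates the circuit, and $z'=\tilde F(z)$.

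(2) {\bf Properties (i) and (iii).} Define $\Theta$ by keeping the coordinates $z_i$, writing $T_2=L-1/L+w_1$, and writing every remaining length as $L^2$ times a coordinate of $w$. On $\Theta(B)$ we have $S_1,S_2\geq L-1$ for large $L$. By \eqref{eq-clock}, $T_1'-L$ and $T_2'-L$ have norm $O(L^{2r}e^{-L})$ in $C^r(B)$. In particular $t\to1$ in $C^r(B)$ as $L\to\infty$.

By \eqref{eq-unit}, $z'\to\tilde F(z)$ in $C^r(B)$, and the lengths $T_3',\ldots,T'_{N-1}$ are bounded in $C^r(B)$. Moreover $w_1'=1/L+O(e^{-L})$, and $w'$ has norm $O(1/L)$ in $C^r(B)$. The length of the new cycle is $2L+Lz_1'/3+O(1)$. So for large $L$ the degenerate network satisfies the estimates in (i) and (iii) strictly, and $f$ maps $B$ into
\[
B^\circ=(0,1)^{q+1}\times[0,1)^{N-2-q}.
\]
The set $\Theta(B^\circ)$ is relatively open in $[0,\infty)^{N-1}$. For fixed $L$, these facts therefore persist for all nearby networks. For those networks all new visit lengths are positive, so $f(B)\subset\inte B$.

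(3) {\bf Property (ii).} Fix a large $L$. Consider a network close to the degenerate one, and any orbit in $\X$. From \eqref{eq-rec},
\[
T_k\leq\frac1{\alpha_k}\log\big(1+\max_ia_{i,k}\big),\qquad T_k\leq\sum_{l=1}^{N-1}a_{k-l,k}T_{k-l}.
\]
The first inequality bounds all visits to clock and unit queues after the initial cycle. For any other queue $Q_j$, the coefficient $a_{i,j}$ is close to zero unless $Q_i$ is a clock or unit queue. Hence
\[
T_k\leq C_0+\tfrac12\max_{1\leq l<N}T_{k-l}\qquad\text{for all large }k,
\]
with one constant $C_0$ for a whole neighborhood of the degenerate network. Thus $\limsup_kT_k\leq2C_0$.

Formula \eqref{eq-rec} also gives $T_1'\geq\varphi_1(T_2)$ and $T_2'\geq\varphi_2(T_1')$, where
\[
\varphi_j(u)=\frac1{\alpha_j}\log\Big(1+\big(1-e^{-\alpha_ju}\big)\min_ia_{i,j}\Big).
\]
The function $\varphi=\varphi_2\circ\varphi_1$ is increasing and strictly concave, and $\varphi(0)=0$. For the degenerate network $\varphi(L)=L$, so $\varphi(t_*)>t_*$ at $t_*=L-1/(2L)$. This inequality persists nearby. By concavity, $\varphi(u)\geq u\varphi(t_*)/t_*$ on $[0,t_*]$. Hence the visits to $Q_2$ eventually last at least $t_*$. Every orbit therefore enters the fixed compact set
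\[
K_1=\{\bT\in[0,3C_0]^{N-1}:T_2\geq t_*\}.
\]

Now follow the degenerate network from any $\bT$ with $T_2\geq t_*$. All later visits to $Q_2$ have length in $[t_*,\log(1+e^L)]$, so $|t-1|\leq L^{-2}$ in every cycle. Since $s_k\geq0$ and $\sigma(b)<1$, formula \eqref{eq-unit} gives $z\in(0,1)^q$ after every cycle, provided $L$ was chosen large. In the second cycle the inputs are thus in $[0,1]^q$. The lengths at $Q_3,\ldots,Q_{N-1}$ are then bounded by a constant that depends only on the circuit, and the length at $Q_N$ is at most $L/3$. Hence $\Psi^2(K_1)\subset\Theta(B^\circ)$. By compactness, this inclusion also holds for all nearby networks. This proves (ii), and Lemma \ref{lem-realize} supplies the open set. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor-multi}.}
Take $m_1+\cdots+m_l$ disjoint closed intervals in $(0,1)$, and a permutation of them with cycle lengths $m_1,\ldots,m_l$. Choose a smooth $F:[0,1]\to(0,1)$ that sends each interval to the midpoint of its successor. Apply Theorem \ref{thm-universal} with $q=r=1$ and small $\varepsilon$. For each of the intervals $I$, the map $f$ is a contraction from $I\times[0,1]^{N-2}$ into the interior of the next such box. The contraction principle gives the orbits. \qed

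\medskip
\noindent{\bf Proof of Theorem \ref{thm-srb}.}
(1) {\bf The attractor.} Identify $[0,1]^2$ affinely with the square $[-2,2]^2\subset\mathbb C$. For complex numbers, $|\cdot|$ is the modulus. Let $\chi:\mathbb C\to[0,1]$ be smooth, with $\chi=1$ for $|z|\leq1/4$ and $\chi=0$ for $|z|\geq1/2$. The function $u(z)=z^2-\chi(z)/64$ vanishes only at $\pm1/8$. Choose $\kappa\geq32$ so large that $\{\kappa|u|<2\}$ is contained in the two discs $D_\pm$ of radius $1/16$ about these points. Let $\psi$ be smooth and nondecreasing, with $\psi(s)=s$ for $s\leq0.9$ and $\psi(s)=1$ for $s\geq2$. Put
\[
F(z)=\psi(\kappa|u(z)|)\,\frac{u(z)}{|u(z)|}.
\]
This map is smooth, since it equals $\kappa u$ where $\kappa|u|<0.9$. For $|z|\geq1/2$ it equals $z^2/|z|^2$.

Apply Theorem \ref{thm-universal} with $q=2$, $r=1$ and small $\varepsilon$, and fix a network in the resulting open set. We identify $B$ with $\Gamma(\Theta(B))$ and $f$ with $\Phi$. By Lemma \ref{lem-maps}, $f$ is a smooth embedding. On
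\[
D=\{(z,w)\in B:1/2\leq|z|\leq3/2\}
\]
we use the angle $\phi=\arg z/2\pi\in\R/\Z$ and the transversal coordinate $\eta=(|z|-1,w)$. The distance on $D$ is the sum of the distances in $\phi$ and in $\eta$. In these coordinates
\begin{equation}\label{eq-solenoid}
f(\phi,\eta)=\big(2\phi+f_1(\phi,\eta),\ f_2(\phi,\eta)\big),
\end{equation}
where $f_1$ and $f_2$ are as small as we wish in $C^1$. In particular $f(D)\subset\inte D$, and we may assume that both have Lipschitz constant at most $1/4$.

The set $\Lambda=\bigcap_kf^k(D)$ is a Smale--Williams solenoid (compare \cite[Section 17.1]{KH}). Indeed, $Df$ preserves and expands the cone $\{|d\eta|\leq|d\phi|/2\}$, and $Df^{-1}$ preserves and expands the cone $\{|d\phi|\leq|d\eta|\}$. So $\Lambda$ is hyperbolic, and its unstable spaces are lines in the first cone. To a two-sided orbit $(\phi_k,\eta_k)$ assign the sequence
\[
\vartheta_k=\phi_k+\sum_{j\geq0}2^{-j-1}f_1(\phi_{k+j},\eta_{k+j}),
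\]
which satisfies $\vartheta_{k+1}=2\vartheta_k$. Conversely, for any such sequence these equations, together with $\eta_k=f_2(\phi_{k-1},\eta_{k-1})$, have a unique solution by the contraction principle. Thus $f|_\Lambda$ is conjugate to the natural extension of angle doubling, and it is topologically mixing. Proposition \ref{pro-srb} applies.

(2) {\bf The basin is dense in $B$.} Let $\mathcal U$ be the set of points of $B$ whose orbits meet $\inte D$. It is relatively open. Suppose that $B\setminus\mathcal U$ contains a nontrivial segment on which $w$ is constant. If $\kappa|u(z)|\geq0.9$, then $0.9\leq|F(z)|\leq1$, so $f(z,w)\in\inte D$. Hence every image of the segment lies in $\{\kappa|u|<0.9\}$. Being connected, it lies over one of the discs $D_\pm$. For two of its points,
\[
|F(z)-F(z')|=\kappa|z+z'||z-z'|\geq4|z-z'| .
\]
Let $r_k$ and $s_k$ be the distances in $z$ and in $w$ between the $k$th images of the two ends of the segment. For small $\varepsilon$,
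\[
r_{k+1}\geq4r_k-\tfrac14(r_k+s_k),\qquad s_{k+1}\leq\tfrac14(r_k+s_k).
\]
Since $s_0=0<r_0$, induction gives $s_k\leq r_k$ and $r_k\geq3^kr_0$. This is impossible, so $\mathcal U$ is dense.

(3) {\bf Limit points are carried by $\Lambda$.} The argument is of the large deviation type used in \cite{Kifer,Benaim}. From now on let $\nu_n\Rightarrow\nu$ along a subsequence. By Lemma \ref{lem-stationary} and Theorem \ref{thm-universal}(ii), $\nu$ is carried by the compact set $f(B)\subset\inte B$. In this step we use the original queue length coordinates.

By Lemma \ref{lem-cycle}(i), the chain leaves $D$ in one step with probability at most $e^{-c_0n}$, for some $c_0>0$. In stationarity we thus have, for every $m$,
\begin{equation}\label{eq-flux}
\P(\bY_0\notin D,\ \bY_m\in D)=\P(\bY_0\in D,\ \bY_m\notin D)\leq me^{-c_0n}.
\end{equation}
Let $\by\in\inte B\setminus D$ and $0<\delta<1$. By step (2) there is a vector $\mathbf v$ with positive coordinates such that $|\mathbf v|<\delta$ and $\by+\mathbf v\in\mathcal U$. Choose $m\geq1$ and an open ball $O\subset B\setminus D$ about $\by$ such that $\Phi^m$ maps the closure of $O+\mathbf v$ into $\inte D$.

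Start a cycle in $O$, so that the server is at $Q_1$. Within distance $1$ of $B$, the next transition is an external arrival at any prescribed queue with probability at least some $c_1\in(0,1)$. So with probability at least $c_1^{n\delta}$, the cycle begins with $\lfloor nv_j\rfloor$ arrivals at $Q_j$ for each $j<N$, and nothing else. The state is then the initial state of a cycle at a point within $O(1/n)$ of $O+\mathbf v$. By Lemma \ref{lem-cycle}(i), $\P_{\by'}(\bY_m\in D)\geq c_1^{n\delta}/2$ for all $\by'\in O$ and large $n$. Now \eqref{eq-flux} gives
\[
\nu_n(O)\leq2me^{-c_0n}c_1^{-n\delta}.
\]
The constants $c_0$ and $c_1$ do not depend on $\delta$. For small $\delta$ we get $\nu(O)=0$. Hence $\nu$ is carried by $D$ and, being invariant, by $\Lambda$.

(4) {\bf Entropy and mutual information.} It remains to prove \eqref{eq-pesin}. Cut the circle into finitely many arcs of length at most $1/8$, so that the fibers over their ends have $\nu$-measure zero. This partitions $D$, and we add the complement of $D$ as one more cell. Let $A_k$ be the cell that contains $\bY_k$ in the stationary chain, and let $h_n$ be the entropy rate of $(A_k)$.

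By Lemma \ref{lem-cycle}(i), the law of $(A_1,\ldots,A_k)$ converges to the corresponding law for $(f,\nu)$. Since $h_n\leq H(A_1,\ldots,A_k)/k$ for every $k$,
\begin{equation}\label{eq-usc}
\limsup_nh_n\leq h_\nu(f).
\end{equation}

Fix $m\geq1$, and let $M=M_n$ be the least integer with $(2/3)^M\leq n^{-1/2}$. Put $\mathbf A=(A_{m+1},\ldots,A_{m+M})$. Let $I_n(\by)$ be the mutual information between $\bY_m$ and $\mathbf A$ under $\P_\by$, and put $H_j=H(A_1,\ldots,A_j\mid\bY_0)$. For $j\geq M$, the Markov property and stationarity give
\begin{align*}
H_{m+j}&\geq H(A_{m+1},\ldots,A_{m+j}\mid\bY_0)\\
&=H_j+I(\bY_m;A_{m+1},\ldots,A_{m+j}\mid\bY_0)\geq H_j+\int I_n\,d\nu_n .
\end{align*}
Iterating in $j$, with $n$ fixed, we obtain
\begin{equation}\label{eq-info}
mh_n\geq\int I_n\,d\nu_n .
\end{equation}

(5) {\bf A lower bound for $I_n$.} We show that $\mathbf A$ locates $\bY_m$ in the unstable direction to order $n^{-1/2}$, while $\bY_m$ is spread over a length of order $J_mn^{-1/2}$. We use the coordinates $(\phi,\eta)$, in which the estimates of Lemma \ref{lem-cycle} remain valid. Let $\by_n\to\by\in\Lambda$ be lattice points, and let $R\geq1$. The constants $C$ below do not depend on $m$, $R$ or $\by$.

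Let $\mathbf e$ be a unit unstable vector at $f^m(\by)$. For $\bx\in D$ within distance $1/8$ of $f^m(\by)$, write
\[
\sqrt n\,\big(\bx-f^m(\by_n)\big)=\xi(\bx)\mathbf e+\xi^s(\bx),
\]
with $\xi^s(\bx)$ in the stable space at $f^m(\by)$. By Lemma \ref{lem-cycle}(iv), the Markov property and the delta method,
\[
\sqrt n\,\big(\bY_m-f^m(\by_n)\big)\Rightarrow\sum_{k=1}^mDf^{m-k}(f^k(\by))\,\zeta_k\qquad\text{under }\P_{\by_n}.
\]
The $\zeta_k$ are independent centered Gaussian vectors. Since $\Lambda$ is compact, the eigenvalues of their covariances lie in $[1/C,C]$. The stable spaces are contracted, so the limit of $\xi^s(\bY_m)$ has mean norm at most $C$. The limit of $\xi(\bY_m)$ is Gaussian, and the term $k=1$ shows that its standard deviation is at least $J_m(\by)/C$.

Call a sequence $\bx_0,\ldots,\bx_M$ in $D$ \emph{good} if
\[
\sum_{k=1}^M(2/3)^k\operatorname{dist}\big(\bx_k,f(\bx_{k-1})\big)\leq Rn^{-1/2}.
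\]
For a word $\mathbf a$ of $M$ cells, let $\mathcal G_{\mathbf a}$ be the set of lattice points $\bx\in D$ with the following properties: $\bx$ is within $1/8$ of $f^m(\by)$, $|\xi^s(\bx)|\leq R$, and $\bx=\bx_0$ for a good sequence whose points $\bx_1,\ldots,\bx_M$ lie in the cells $\mathbf a$. By Lemma \ref{lem-cycle}(i), the chain stays in $D$ for $m+M=O(\log n)$ steps with probability tending to one. Apply Lemma \ref{lem-cycle}(ii) and Markov's inequality to the sequence $\bY_m,\ldots,\bY_{m+M}$. Together with the bound on $\xi^s(\bY_m)$, this gives
\begin{equation}\label{eq-joint}
\liminf_n\P_{\by_n}(\bY_m\in\mathcal G_{\mathbf A})\geq1-C/R .
\end{equation}

Now take $\bx,\bx'\in\mathcal G_{\mathbf a}$, with their good sequences. Let $r_k$ and $s_k$ be the distances in $\phi$ and in $\eta$ between $\bx_k$ and $\bx_k'$. Let $\varepsilon_k$ be the sum of the errors of the two sequences at step $k$. We have $r_k\leq1/4$ for $0\leq k\leq M$, so doubling the angles doubles their distance. By \eqref{eq-solenoid},
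\[
r_{k+1}\geq2r_k-\tfrac14(r_k+s_k)-\varepsilon_{k+1},\qquad s_{k+1}\leq\tfrac14(r_k+s_k)+\varepsilon_{k+1}.
\]
Hence $r_{k+1}-s_{k+1}\geq\frac32(r_k-s_k)-2\varepsilon_{k+1}$, and so
\[
r_0-s_0\leq(2/3)^M+2\sum_{k=1}^M(2/3)^k\varepsilon_k\leq(1+4R)n^{-1/2}.
\]
Since $\mathbf e$ lies in the cone $\{|d\eta|\leq|d\phi|/2\}$, we also have
\[
\sqrt n\,(r_0-s_0)\geq|\xi(\bx)-\xi(\bx')|/C-CR .
\]
Thus $\xi(\mathcal G_{\mathbf a})$ is contained in an interval of length $CR$. Distribution functions converge uniformly when the limit is continuous. Therefore
\begin{equation}\label{eq-product}
\limsup_n\ \max_{\mathbf a}\P_{\by_n}(\bY_m\in\mathcal G_{\mathbf a})\leq CR/J_m(\by).
\end{equation}

Suppose that an event has probability $P_1$ under the joint law of two variables and $P_2$ under the product of their laws. By the data processing inequality, their mutual information is at least $P_1\log(1/P_2)-\log2$. Apply this to $\{\bY_m\in\mathcal G_{\mathbf A}\}$. For $R>C$, the bounds \eqref{eq-joint} and \eqref{eq-product} give
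\begin{equation}\label{eq-lower}
\liminf_nI_n(\by_n)\geq\Big(1-\frac CR\Big)\log\frac{J_m(\by)}{CR}-\log2 .
\end{equation}

(6) {\bf Conclusion.} Since $I_n\geq0$, Skorokhod's representation and Fatou's lemma allow us to integrate \eqref{eq-lower}. By invariance, $\int\log J_m\,d\nu=m\int\log J_1\,d\nu$. With \eqref{eq-usc} and \eqref{eq-info} we obtain
\[
mh_\nu(f)\geq\Big(1-\frac CR\Big)\Big(m\int\log J_1\,d\nu-\log(CR)\Big)-\log2 .
\]
Divide by $m$, let $m\to\infty$, and then let $R\to\infty$. This gives \eqref{eq-pesin}. By Proposition \ref{pro-srb}, every limit point of $(\nu_n)$ is the SRB measure. Lemma \ref{lem-stationary} now gives $\nu_n\Rightarrow\nu$ and $\pi_n\Rightarrow\hat\nu$ along the full sequence, and Lemma \ref{lem-cycle}(i) gives the convergence of the chain.

The limit is mixing by Proposition \ref{pro-srb}, and its entropy is positive by \eqref{eq-pesin}. The solenoid has only countably many periodic points and $\nu$ has no atoms. So the limit is almost surely not periodic. \qed

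\section{Conclusions and Further Research}\label{conclude}

For patient customers, rerouting changes only the constants in the fluid limit of an overloaded polling system \cite{LWCL}. For impatient customers, in the Markovian exhaustive model, it can change the type of the dynamics. A globally attracting periodic orbit is guaranteed for all rates exactly when the routing graph has no skipping edge. In general the network can have many stable regimes or a chaotic steady state. A performance formula based on a single fluid cycle therefore needs a hypothesis such as those of Theorem \ref{thm-dichotomy}(a).

Several questions remain open. Our examples use widely separated rates, and we have not estimated the number of queues in Theorems \ref{thm-universal} and \ref{thm-srb}. In particular, we do not know whether three queues can have a chaotic steady state. It would also be of interest to find the analogue of Theorem \ref{thm-dichotomy} for multi-gated disciplines, positive switch-over times and general patience distributions. Finally, one may ask whether a suitable choice of gating indices can always restore periodicity.

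\end{document}
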